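\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Link faults in undirected multi-agent systems: a sharp logarithmic eigenvalue bound and the necessity of scale-free linear protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scale-free linear protocols for identical linear agents are known to tolerate arbitrary permanent link faults. This paper asks how much of the scale-free property is needed if the network is undirected before the fault and only the links of $f$ of its $N$ agents are affected.

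We prove that the supremum of $|\im\lambda|/\re\lambda$ over the nonzero Laplacian eigenvalues of such weighted networks is $\nu/\pi+O(1/\nu)$, uniformly in $N$ and $f$. Here $\nu=\frac f2\ln\frac Nf+O(f)$ is an explicit harmonic sum. For arbitrary directed networks, the classical value is $\cot(\pi/N)$. In continuous time, this supremum determines the phase margin that a linear time-invariant protocol needs in order to tolerate the faults.

We also prove a converse to the known result. If such a continuous-time protocol synchronizes the agent and protocol states on every weighted undirected ring with one link failed in one direction, then it is scale-free. The same conclusion follows if it tolerates the faults of one receiver in all undirected networks with unit weights.
\end{abstract}

\section{Introduction}

A linear protocol synchronizes a homogeneous multi-agent system (MAS) with a directed spanning tree exactly when it stabilizes one small system for each nonzero eigenvalue of the Laplacian matrix \cite{fax,li}. For undirected networks these eigenvalues are real. For directed networks they can lie anywhere in the open right half-plane, and many protocols lose stability as the network grows \cite{tegling}. A \textbf{scale-free} protocol works for every network with a directed spanning tree, whatever its size \cite{book}.

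Stoorvogel, Saberi and Liu \cite{source} showed that scale-free protocols are also \textbf{fault-tolerant}. If link faults destroy the spanning tree, each basic bicomponent still synchronizes, and the other agents approach convex combinations of the synchronized trajectories.

Scale-free design is, however, a strong requirement. Many networks are built from bidirectional links, and they become directed only because a few receivers or transmitters fail. One would expect much less to suffice in that case. We therefore ask what a protocol must satisfy in order to tolerate faults on the links of $f$ out of $N$ agents.

For arbitrary directed networks, the answer comes from the theorem of Dmitriev and Dynkin \cite{dd}, see also \cite{agaev}. Every Laplacian eigenvalue satisfies
\begin{equation}\label{DD}
|\im\lambda|\le\cot(\pi/N)\,\re\lambda ,
\end{equation}
and the directed cycle attains equality. Kellogg and Stephens \cite{kellogg} replaced $N$ by the length of the longest cycle. Ohga, Ito and Kolchinsky \cite{ohga} proved a refinement conjectured in \cite{barato}, see also \cite{kolchinsky}. It measures asymmetry by the affinity of a cycle, which is the logarithm of the ratio of its forward and backward weight products. But a ring in which one link has failed in one direction already has a cycle of length $N$ and infinite affinity. For this ring, the bounds of \cite{kellogg,ohga} reduce to \eqref{DD}.

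This paper obtains the following results for linear time-invariant protocols and permanent faults. Synchronization is always understood to include the protocol states.
\begin{itemize}
\item With $f$ affected agents and arbitrary weights, the nonzero eigenvalues fill a sector of half-angle $\pi/2-\pi/\nu+O(\nu^{-3})$, where
\[
\nu=f+\sum_{k=1}^{N-f}\frac{1}{2\lceil k/f\rceil-1}=\frac f2\ln\frac Nf+O(f).
\]
Thus $N$ in \eqref{DD} is replaced by an \textbf{effective size} $\nu$, which is logarithmic in $N$ for fixed $f$ and equals $N$ for $f\ge N/2$. In continuous time, stability inside this sector is necessary for fault tolerance. Together with stability on its two boundary rays, it is sufficient.
\item If $N$ is not bounded in advance, a continuous-time protocol tolerates a \textbf{single} link fault only if it is scale-free. Networks with unit weights and one faulty receiver lead to the same conclusion. Hence the hypothesis of \cite{source} is necessary.
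\end{itemize}
Both results hold for collaborative and non-collaborative protocols. In discrete time we obtain a sufficient condition and a converse for weighted rings.

The upper bound starts, as in \cite{dd}, from the convex hull of the entries of an eigenvector. We treat the intact links as cables under tension and test their equilibrium against a monotone vector field. This duality is known from the mechanics of cable webs \cite{webs}. The main step is the construction of a field that gives the sharp constant.

\section{Communication network and graph}

A network is a weighted graph $\mathcal G$ on the nodes $1,\dots,N$. The weight of the link from $j$ to $i$ is $a_{ij}\ge0$, and $a_{ii}=0$. The Laplacian matrix $L$ is defined by
\[
(Lz)_i=\sum_{j=1}^N a_{ij}(z_i-z_j).
\]
The graph is undirected if $a_{ij}=a_{ji}$ for all $i,j$. A \emph{link fault} reduces one weight $a_{ij}$ and need not change $a_{ji}$. The link has \emph{failed} if its weight becomes zero.

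We use the following standard facts, see \cite{agaev,source}. The matrix $e^{-tL}$ is row stochastic for $t\ge0$. The nonzero eigenvalues of $L$ have positive real part. The eigenvalue $0$ is semisimple, and it is simple exactly when there is a directed spanning tree. A basic bicomponent is a strongly connected component with no incoming links. A vector in $\ker L$ takes an arbitrary constant value on each basic bicomponent. Its other entries are convex combinations of these constants, with coefficients determined by the graph.

\begin{definition}
For $1\le f\le N$, let $\mathbb G^N_f$ be the set of graphs with $N$ nodes for which there is a set $S$ of $f$ nodes such that $a_{ij}=a_{ji}$ for all $i,j\notin S$. The \emph{slope} of $\lambda\in\C$ with $\re\lambda>0$ is $\tau(\lambda)=|\im\lambda|/\re\lambda$. For $N\ge2$, let $\tau_{N,f}$ be the supremum of the slopes of the nonzero Laplacian eigenvalues of graphs in $\mathbb G^N_f$.
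\end{definition}

These are exactly the graphs obtained from undirected graphs by any number of faults on links into or out of $S$. No connectivity is assumed. We define
\begin{equation}\label{nu}
h(n)=\sum_{k=1}^n\frac1{2k-1},\qquad
\nu_{N,f}=\max_{n_1+\dots+n_f=N-f}\ \sum_{k=1}^f\bigl(1+h(n_k)\bigr),
\end{equation}
where the $n_k$ are nonnegative integers. The maximum is attained when the $n_k$ differ by at most one, which gives the sum in the introduction. From $\frac12\ln(2n+1)\le h(n)\le1+\frac12\ln(n+1)$ we obtain
\begin{equation}\label{nubounds}
f+\frac f2\ln\frac Nf\le\nu_{N,f}\le2f+\frac f2\ln\frac Nf .
\end{equation}

\section{Laplacian eigenvalues of a network with faults}

\subsection{Upper bound}

We allow a scaling of the rows of $L$, since it is needed in discrete time.

\begin{theorem}\label{upper}
Let $\mathcal G\in\mathbb G^N_f$ and $m_1,\dots,m_N>0$. Put
\[
R=\frac{\max_i m_i}{\min_i m_i},\qquad \nu=\nu_{N,f}+\frac f2\ln R .
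\]
Every nonreal eigenvalue $\lambda$ of $\diag(m_i)^{-1}L$ satisfies
\begin{equation}\label{main}
\tau(\lambda)-\frac4{\tau(\lambda)}\le\frac\nu\pi,
\qquad\text{and hence}\qquad
\tau(\lambda)\le\frac\nu\pi+\frac{4\pi}\nu .
\end{equation}
\end{theorem}

The vector field in the proof is built from the two functions of the next lemma.

\begin{lemma}\label{functions}
Let $1=y_1\ge\dots\ge y_n>0$ and $\mu_1,\dots,\mu_n>0$. Put $M_0=0$, $M_k=\mu_1+\dots+\mu_k$ and
\begin{equation}\label{H}
H=\sum_{k=1}^n\frac{\mu_k}{M_k+M_{k-1}} .
\end{equation}
Let $0<\bar y<1/(1+H)$. Then there are continuous functions $U$ and $V\ge0$ on $(-\infty,1]$ which vanish for $y\le\bar y$ and have the following properties. Outside a finite set they are continuously differentiable and satisfy
\begin{equation}\label{psd}
2(U'X+V'Y)(Y-yX)+VX(X-Y)\ge0\qquad\text{for all }X,Y\in\R .
\end{equation}
Moreover,
\begin{equation}\label{positive}
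\sum_{k=1}^n\mu_kU(y_k)>0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a family of solutions of \eqref{psd}.}
For $\eta>0$ and $1/(1+\eta)\le y\le1$, let $p=p_\eta(y)$ be the smaller root of
\[
y=p^2+(1-p)^2/\eta .
\]
Then $p\le1/(1+\eta)$ and
\begin{equation}\label{yp}
y-p=(1-p)\bigl(1-(1+\eta)p\bigr)/\eta .
\end{equation}
Hence $p<y$, except that $p=y$ at $y=1/(1+\eta)$. Conversely, suppose that $p<y\le1$ and $p^2<y$, and put $\eta=(1-p)^2/(y-p^2)$. Then \eqref{yp} gives $p<1/(1+\eta)$, so $y>1/(1+\eta)$ and $p=p_\eta(y)$.

For constants $b>0$ and $c\in\R$, consider
\begin{equation}\label{UV}
V=b\,\frac{y-p}{(1-p)^3},\qquad U=c-pV,\qquad p=p_\eta(y).
\end{equation}
For $y>1/(1+\eta)$, differentiation gives
\[
p'=-\frac{1-p}{2(y-p)},\qquad V'=\frac{1-y}{2(y-p)^2}\,V\ge0 .
\]
The left side of \eqref{psd} therefore equals
\[
2V'(Y-pX)(Y-yX)+\frac{1-y}{y-p}\,VX(Y-pX)=2V'(Y-pX)^2\ge0 .
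\]

\emph{Step 2: choice of the parameters.}
Take $\varepsilon>0$ with $\bar y<1/(1+H+\varepsilon)$, and let $\eta_1=1+\varepsilon$. Note that
\[
p_{\eta_1}(1)=\frac{1-\eta_1}{1+\eta_1}<0 .
\]
Suppose that $\eta_k$ is defined, $k<n$ and $y_{k+1}>1/(1+\eta_k)$. Put $p=p_{\eta_k}(y_{k+1})$ and $\theta=M_k/M_{k+1}$. Then $\theta p<y_{k+1}$ and $\theta^2p^2<y_{k+1}$. By Step~1, the number
\[
\eta_{k+1}=\frac{(1-\theta p)^2}{y_{k+1}-\theta^2p^2}
\]
satisfies $y_{k+1}>1/(1+\eta_{k+1})$ and
\begin{equation}\label{jump}
M_{k+1}\,p_{\eta_{k+1}}(y_{k+1})=M_k\,p_{\eta_k}(y_{k+1}).
\end{equation}
The Cauchy--Schwarz inequality, applied to $1-\theta p=(1-p)+(1-\theta)p$, gives
\[
(1-\theta p)^2\le\Bigl(\eta_k+\frac{1-\theta}{1+\theta}\Bigr)
\Bigl(\frac{(1-p)^2}{\eta_k}+(1-\theta^2)p^2\Bigr).
\]
The last factor is $y_{k+1}-\theta^2p^2$. Hence
\[
\eta_{k+1}\le\eta_k+\frac{\mu_{k+1}}{M_{k+1}+M_k} .
\]
Let $r$ be the index at which this recursion stops, and put $y_*=1/(1+\eta_r)$. The first term of \eqref{H} is $1$, so $\eta_r\le H+\varepsilon$. Thus $\bar y<y_*<y_r$, and $y_k\le y_*$ for $k>r$.

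\emph{Step 3: joining the pieces.}
Set $U=V=0$ for $y\le y_*$. On $[y_*,y_r]$, use \eqref{UV} with $\eta=\eta_r$, $b_r=1$ and $c_r=0$. Both functions vanish at $y_*$. For $k=r-1,\dots,1$, use \eqref{UV} on $[y_{k+1},y_k]$ with $\eta=\eta_k$, and choose $b_k>0$ and $c_k$ to match the values of $V$ and $U$ at $y_{k+1}$. This also makes sense if the interval is a single point. By Step~1, \eqref{psd} holds.

For $2\le k\le r$ we have
\[
c_k=U(y_k)+p_{\eta_k}(y_k)V(y_k),\qquad
c_{k-1}=U(y_k)+p_{\eta_{k-1}}(y_k)V(y_k).
\]
By \eqref{jump}, this yields $\mu_kU(y_k)=M_kc_k-M_{k-1}c_{k-1}$. Summing over $k$, and using $U(y_1)=c_1-p_{\eta_1}(1)V(1)$ and $c_r=0$, we find
\[
\sum_{k=1}^n\mu_kU(y_k)=-\mu_1\,p_{\eta_1}(1)\,V(1)>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
\emph{Step 1: the convex hull of an eigenvector.}
After conjugating $\lambda$ and rescaling all weights, we may assume that $\lambda=\kappa-\ii$ with $\kappa=1/\tau(\lambda)$. An eigenvector satisfies
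\begin{equation}\label{eig}
\sum_ja_{ij}(z_j-z_i)=(\ii-\kappa)m_iz_i,\qquad i=1,\dots,N .
\end{equation}
Let $K\subset\C$ be the convex hull of $z_1,\dots,z_N$. The matrix $\diag(m_i)^{-1}L$ is itself a Laplacian matrix, so $e^{(\ii-\kappa)t}K\subset K$ for $t\ge0$. In particular $K$ contains a spiral around $0$, and $0$ is an interior point of $K$.

Write the boundary of $K$ in polar coordinates as $\rho=\rho_K(\phi)$, and put
\[
\omega(\phi)=\ln\rho_K(\phi)+\kappa\phi,\qquad\phi\in\R .
\]
The inclusion above shows that $\omega$ is nondecreasing. It is continuous and increases by $2\pi\kappa$ in one turn.

Draw $f$ distinct rays from the origin which together contain all $z_s$ with $s\in S$. They bound $f$ open sectors. Consider one of them, with angle $\gamma\le2\pi$. Let $\Delta$ be the increase of $\omega$ across it, and let $n$ be the number of nodes $i$ for which $z_i$ lies in it. In Steps 2--4 we prove that
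\begin{equation}\label{sector}
\gamma^2\le2\Delta\bigl(1+h(n)+\ell\bigr),\qquad
\ell=\Delta+\kappa\gamma+\tfrac12\ln R .
\end{equation}
This implies the theorem. Indeed, over the $f$ sectors the angles add up to $2\pi$, the increases to $2\pi\kappa$, and the numbers of nodes to at most $N-f$. The Cauchy--Schwarz inequality and \eqref{nu} give
\[
(2\pi)^2\le4\pi\kappa\,(\nu+4\pi\kappa),
\]
which is the first inequality in \eqref{main}. The second is trivial if $\tau(\lambda)\le\nu/\pi$, and follows from the first otherwise.

\emph{Step 2: coordinates in a sector.}
After rotating the eigenvector, the part of $K$ in the sector is
\[
\Omega=\{\rho e^{\ii\phi}\in K:\rho>0,\ 0<\phi<\gamma\}.
\]
Let $W_0$ be the maximum of $\omega(\phi)-\phi^2/2$ on $[0,\gamma]$. Along a side of $K$, $\rho_K$ is a constant multiple of $1/\cos(\phi-\phi_0)$ for some $\phi_0$. There $\omega-\phi^2/2$ has second derivative $\tan^2(\phi-\phi_0)$ and is strictly convex. Its right derivative at $0$ is nonnegative. Consequently $W_0>\omega(0)$, and the maximum is attained at $\gamma$ or at the argument of a vertex of $K$ in $\Omega$.

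In the first case $\Delta>\gamma^2/2$, and \eqref{sector} holds. Assume the second case, and define on $\Omega$
\[
W=\ln\rho+\kappa\phi,\qquad y=\frac{2(W-W_0)}{\phi^2}.
\]
Then $y\le1$ on $\Omega$, with equality at some $z_i$.

Put $\bar y=2\Delta/\gamma^2>0$. The set $\Omega_0=\{z\in\Omega:y(z)\ge\bar y\}$ is compact. To see this, note that $\omega(0)<W_0<W\le\omega(\phi)$ on $\Omega_0$. This keeps both $\phi$ and $\rho$ away from $0$. Also
\[
\phi^2\le\frac{2(\omega(\gamma)-W_0)}{\bar y}<\gamma^2
\]
keeps $\phi$ away from $\gamma$.

Number the nodes with $z_i\in\Omega$ and $y(z_i)>0$ as $1,\dots,n'$, in order of decreasing $y_k=y(z_k)$. Then $y_1=1$ and $n'\le n$. Put $\mu_k=m_k|z_k|^2$, and define $H$ by \eqref{H} with these $n'$ terms.

\emph{Step 3: we have $\gamma^2\le2\Delta(1+H)$.}
Otherwise $\bar y<1/(1+H)$, and Lemma~\ref{functions} provides $U$ and $V$. For $z\in\Omega$ and $d\in\C$, put
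\[
X=\im(\bar zd),\qquad Y=\frac{\re(\bar zd)+\kappa X}{\phi},\qquad
F(z;d)=U(y)X+V(y)Y .
\]
Put $F(z;d)=0$ for $z\in K\setminus\Omega$. The function $F$ is real-linear in $d$. It is continuous in $z\in K$, since it vanishes outside the compact subset $\Omega_0$ of the relatively open set $\Omega$.

We claim that $F(z(t);d)$ is nondecreasing along every segment $z(t)=z(0)+td$ in $K$. It is enough to check this locally in $\Omega$. There $X=\rho^2\dot\phi$ is constant and $Y=\rho^2\dot W/\phi$. Hence
\[
\rho^2\phi\,\dot y=2(Y-yX),\qquad
\rho^2\phi\,\dot Y=\rho^2|d|^2-XY\ge X(X-Y).
\]
Since $V\ge0$, inequality \eqref{psd} gives $\dot F\ge0$ whenever $y$ is outside the finite exceptional set of Lemma~\ref{functions}. The function $y(z(t))$ is real analytic. So either it takes the exceptional values at isolated times only, or it is locally constant. In the latter case $Y=yX$, and $F$ is locally constant as well. This proves the claim.

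Applied to the segment from $z_i$ to $z_j$, the claim gives
\[
F(z_i;z_j-z_i)+F(z_j;z_i-z_j)\le0 .
\]
It follows that for every pair of nodes
\begin{equation}\label{pair}
a_{ij}F(z_i;z_j-z_i)+a_{ji}F(z_j;z_i-z_j)\le0 .
\end{equation}
If $i,j\notin S$, this is because $a_{ij}=a_{ji}$. If, say, $j\in S$, then $z_j\notin\Omega$, so the second term vanishes and the first is nonpositive.

For $d=(\ii-\kappa)z$ we have $X=|z|^2$ and $Y=0$. Summing \eqref{pair} over all pairs and using \eqref{eig}, we get
\[
0\ge\sum_{i=1}^NF\bigl(z_i;(\ii-\kappa)m_iz_i\bigr)=\sum_{k=1}^{n'}\mu_kU(y_k).
\]
This contradicts \eqref{positive}.

\emph{Step 4: we have $H\le h(n)+\ell$.}
For $k\le n'$ we have $\omega(0)<W(z_k)\le\omega(\gamma)$. Hence the numbers $\frac12\ln\mu_k$ lie in an interval of length $\ell$, and so do the numbers $e_k=\frac12\ln(M_k/k)$. Put $\delta_k=1-(2k-1)^{-2}$. For $k\ge2$, concavity of $\tanh$ on $[0,\infty)$ gives
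\[
\frac{\mu_k}{M_k+M_{k-1}}
=\tanh\Bigl(\tfrac12\ln\tfrac{k}{k-1}+e_k-e_{k-1}\Bigr)
\le\frac1{2k-1}+\delta_k(e_k-e_{k-1}).
\]
Since $0=\delta_1<\delta_2<\dots<1$, summation by parts yields
\[
H\le h(n')+\sum_{k=2}^{n'}(\delta_k-\delta_{k-1})(e_{n'}-e_{k-1})\le h(n)+\ell .
\]
Together with Step~3, this proves \eqref{sector}.
\end{proof}

\subsection{Worst-case networks}

For $R=1$, the bound is attained by rings, up to the constant in its error term.

\begin{lemma}\label{ring}
Divide a ring of $N$ nodes into consecutive blocks of sizes $n_1,\dots,n_r\ge1$, and suppose that $\sigma=h(n_1)+\dots+h(n_r)\ge32\pi$. There are positive undirected weights with the following property. After one link fails in one direction at each of the $r$ block boundaries, the Laplacian matrix has an eigenvalue of slope at least $\sigma/\pi-c_0/\sigma$. Here $c_0$ is an absolute constant.
\end{lemma}

\begin{proof}
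In a block of size $n$, put $w_k=1/(2k-1)$ for $k\le n$ and $w_{n+1}=0$. Give the weight $1/(w_k-w_{k+1})$ to the link between the $k$th node of the block and its successor on the ring. Then let the first node of every block stop receiving from its predecessor.

The Laplacian matrix consists of $r$ positive definite tridiagonal blocks $T_b$ and $r$ further entries, which belong to the one-way links. In the expansion of $\det(L-\lambda I)$, the only permutation that uses one of these entries goes around the whole ring. Its contribution does not depend on $\lambda$. Since $\det L=0$, the eigenvalues of $L$ are the solutions of
\begin{equation}\label{char}
\prod_{l=1}^N(1-g_l\lambda)=1,
\end{equation}
where the $g_l>0$ are the eigenvalues of the matrices $T_b^{-1}$.

Direct multiplication shows that $T_b^{-1}$ has the entries $w_{\max(j,k)}$. Its trace is $h(n_b)$, and the trace of its square is $\sum_k(2k-1)w_k^2=h(n_b)$. Furthermore,
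\[
\sum_kw_{\max(j,k)}k^{-1/2}\le\frac1j\sum_{k\le j}k^{-1/2}+\sum_{k>j}k^{-3/2}\le4j^{-1/2},
\]
so its spectral radius is at most $4$. Thus
\[
\sum_lg_l=\sum_lg_l^2=\sigma,\qquad g_l\le4 .
\]
Every solution of \eqref{char} therefore satisfies
\begin{equation}\label{real}
0=\sum_l\ln|1-g_l\lambda|^2\le\sum_l\bigl(|1-g_l\lambda|^2-1\bigr)
=\sigma\bigl(|\lambda|^2-2\re\lambda\bigr).
\end{equation}
For $|\lambda|\le1/8$, the function $\Phi(\lambda)=-\sigma^{-1}\sum_l\log(1-g_l\lambda)$ satisfies
\[
|\Phi(\lambda)-\lambda-\lambda^2/2|\le3|\lambda|^3 .
\]
Let $\varepsilon=2\pi/\sigma\le1/16$. By Rouch\'e's theorem, $\Phi(\lambda)=\ii\varepsilon$ has a solution with $|\lambda|<2\varepsilon$. It is a nonzero solution of \eqref{char}, and $\lambda=\ii\varepsilon+\varepsilon^2/2+O(\varepsilon^3)$. By \eqref{real},
\[
\tau(\lambda)\ge\frac{2\im\lambda}{|\lambda|^2}=\frac2\varepsilon+O(\varepsilon),
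\]
where all implied constants are absolute.
\end{proof}

\begin{theorem}\label{sharp}
There is an absolute constant $c$ such that, for all $N\ge2$ and $1\le f\le N$,
\[
\frac{\nu_{N,f}}\pi-\frac{c}{\nu_{N,f}}\le\tau_{N,f}\le
\frac{\nu_{N,f}}\pi+\frac{4\pi}{\nu_{N,f}} .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{upper} with $R=1$. If $\nu_{N,f}<32\pi$, the lower bound is negative for a sufficiently large $c$. Otherwise, take $n_1,\dots,n_f$ that attain the maximum in \eqref{nu}. Apply Lemma~\ref{ring} to the block sizes $1,n_1,1,n_2,\dots,1,n_f$, omitting empty blocks. Then $\sigma=\nu_{N,f}$. Every failed link meets one of the $f$ inserted single nodes, so the graph belongs to $\mathbb G^N_f$.
\end{proof}

\begin{remark}
One can also count faulty links instead of affected agents. A graph with $f$ faulty links belongs to $\mathbb G^N_f$. Lemma~\ref{ring} with $f$ nearly equal blocks uses $f$ failed links and has $\sigma\ge\frac f2\ln(N/f)$. Hence the supremum of the slopes after $f$ link faults is also $\frac f{2\pi}\ln(N/f)+O(f)$.
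\end{remark}

\section{Fault-tolerant protocols for multi-agent systems}

We use the model of \cite{source}. The agents are
\begin{equation}\label{agent}
x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i,
\end{equation}
with any number of inputs and outputs. Here $x^+$ is the derivative in continuous time and the forward shift in discrete time. In continuous time, put $\bar L=L$. In discrete time, put $\bar L=\diag(1+q_i)^{-1}L$, where $q_i\ge\sum_ja_{ij}$ is a local bound on the in-degree. With $\bar L=[\bar\ell_{ij}]$, a linear protocol has the form
\begin{equation}\label{protocol}
\begin{aligned}
x_{i,c}^+&=A_cx_{i,c}+B_c\zeta_i+E_c\hat\zeta_i,&\qquad
\zeta_i&=\textstyle\sum_j\bar\ell_{ij}y_j,\\
u_i&=F_cx_{i,c}+G^1_c\zeta_i+G^2_c\hat\zeta_i,&
\hat\zeta_i&=\textstyle\sum_j\bar\ell_{ij}H_cx_{j,c}.
\end{aligned}
\end{equation}
It is non-collaborative if $H_c=0$ and collaborative otherwise. The vector $\xi$ of all agent and protocol states satisfies
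\[
\xi^+=(I\otimes\tilde A+\bar L\otimes\tilde B\tilde C)\xi,
\]
where
\[
\tilde A=\begin{pmatrix}A&BF_c\\0&A_c\end{pmatrix},\quad
\tilde B=\begin{pmatrix}BG^1_c&BG^2_c\\B_c&E_c\end{pmatrix},\quad
\tilde C=\begin{pmatrix}C&0\\0&H_c\end{pmatrix}.
\]

\begin{definition}
The protocol \emph{tolerates} a graph if $(\bar L\otimes I)\xi(t)\to0$ for all initial conditions. It is \emph{scale-free} if it tolerates every graph with a directed spanning tree, for every $N$ and, in discrete time, all admissible $q_i$.
\end{definition}

By the description of $\ker L$ in Section~2, tolerance is the behavior established in \cite{source}. The agent and protocol states synchronize within each basic bicomponent, and the other nodes approach the corresponding convex combinations. If there is a directed spanning tree, tolerance means that all agent and protocol states synchronize.

\begin{problem}\label{prob}
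The \textbf{$(N,f)$ fault-tolerant synchronization problem} for the agents \eqref{agent} is to find a protocol \eqref{protocol} that tolerates every graph in $\mathbb G^N_f$.
\end{problem}

The first part of the next lemma is the usual modal criterion \cite{fax,li}.

\begin{lemma}\label{modal}
Let $\mathcal S$ be the set of $\lambda\in\C$ for which $\tilde A+\lambda\tilde B\tilde C$ is asymptotically stable.
\begin{enumerate}
\item The protocol tolerates a graph if and only if $\mathcal S$ contains all nonzero eigenvalues of $\bar L$.
\item If $\mathcal S$ contains a dense subset of an open set $\mathcal O\subset\C$, then $\mathcal O\subset\mathcal S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The signal $(\bar L\otimes I)\xi$ satisfies the same equation as $\xi$, and its initial value is an arbitrary element of the range of $\bar L\otimes I$. Since $0$ is semisimple, the restriction of $\bar L$ to its range has exactly the nonzero eigenvalues of $\bar L$. Triangularizing this restriction proves the first part.

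For the second part, let $\chi(s,\lambda)=\det(sI-\tilde A-\lambda\tilde B\tilde C)$. Suppose that $\chi(s_0,\lambda_0)=0$, where $\lambda_0\in\mathcal O$ and $s_0$ lies in the closed unstable region. The polynomial $\chi(s_0,\cdot)$ is not identically zero, because $\mathcal S$ is nonempty. Take $s_1$ close to $s_0$ in the open unstable region. By Hurwitz's theorem, $\chi(s_1,\cdot)$ has a zero $\lambda_1\in\mathcal O$. By continuity of eigenvalues, a neighborhood of $\lambda_1$ is disjoint from $\mathcal S$. This contradicts density.
\end{proof}

\subsection{Continuous-time MAS}

The number $\tau_{N,f}$ of Theorem~\ref{sharp} describes the solutions of Problem~\ref{prob}, up to the two boundary rays of a sector.

\begin{theorem}\label{criterion}
Consider a continuous-time MAS \eqref{agent} with a protocol \eqref{protocol}. Let $N\ge2$ and $1\le f\le N$.
\begin{itemize}
\item If $\mathcal S$ contains every $\lambda$ with $\re\lambda>0$ and $\tau(\lambda)\le\tau_{N,f}$, then the protocol solves Problem~\ref{prob}.
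\item If the protocol solves Problem~\ref{prob}, then $\mathcal S$ contains every $\lambda$ with $\re\lambda>0$ and $\tau(\lambda)<\tau_{N,f}$.
\end{itemize}
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{modal}. For the second, choose a graph in $\mathbb G^N_f$ that has an eigenvalue of slope larger than $\tau(\lambda)$. This remains true after a small positive constant is added to all weights. Now deform the weights linearly to those of the complete graph with unit weights. All graphs along the way belong to $\mathbb G^N_f$ and are strongly connected, so the eigenvalue $0$ stays simple. The largest slope of the other eigenvalues therefore varies continuously. It ends at $0$, so it takes the value $\tau(\lambda)$. A positive multiple of the corresponding Laplacian matrix has the eigenvalue $\lambda$, and Lemma~\ref{modal} gives $\lambda\in\mathcal S$.
\end{proof}

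Next we remove the bound on the number of agents. In the following theorem, the implication from (a) to (b) is due to \cite{source}.

\begin{theorem}\label{converse}
For a continuous-time MAS \eqref{agent} with a protocol \eqref{protocol}, the following are equivalent.
\begin{itemize}
\item[(a)] The protocol is scale-free.
\item[(b)] It tolerates every graph.
\item[(c)] It tolerates every graph obtained from an undirected ring with positive weights by the failure of one link in one direction.
\item[(d)] It tolerates every strongly connected graph obtained from an undirected graph with unit weights by the failure of some incoming links of one node.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) and (d). By Lemma~\ref{modal}, it remains to show that the eigenvalues of the graphs in (c), and also those of the graphs in (d), are dense in the right half-plane.

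\emph{The graphs in (c).}
Lemma~\ref{ring} with $r=1$ gives arbitrarily large slopes, because $h(N)\to\infty$. Let the weight of the one-way link decrease to $0$. The graph tends to an undirected path, and the eigenvalue $0$ stays simple. As in the previous proof, every positive slope occurs. Scaling the weights gives all nonreal points of the open right half-plane.

\emph{The graphs in (d).}
Fix $a>0$ and $n\ge2$, and let $P$ be a large integer. Take $\mathcal V_0=\{s\}$ and complete graphs on sets $\mathcal V_k$ of $P^k$ nodes, for $k=1,\dots,n$. Join $s$ to one node of $\mathcal V_1$ and to all nodes of $\mathcal V_n$. For $1\le k<n$, join $\mathcal V_k$ to $\mathcal V_{k+1}$ by $\lceil aP^k\rceil$ links. Use at most $\lceil a\rceil$ of these at each node of $\mathcal V_k$, and at most one at each node of $\mathcal V_{k+1}$. Finally, let $s$ stop receiving from $\mathcal V_n$. The resulting graph is strongly connected.

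Write $L=L_c+E$, where $L_c$ is the Laplacian matrix of the complete graphs. In the maximum norm, $E$ is bounded independently of $P$. Let $\Pi$ be the projection that averages a vector over each $\mathcal V_k$. Then $L_c\Pi=\Pi L_c=0$. Vectors in $\ker\Pi$ vanish at $s$, and $L_c$ multiplies their entries in $\mathcal V_k$ by $P^k$.

For $\lambda$ in a bounded set, the block of $L-\lambda I$ on $\ker\Pi$ thus has an inverse of norm $O(1/P)$. Its Schur complement acts on the range of $\Pi$, which has dimension $n+1$, and equals
\[
\Pi E\Pi-\lambda I+O(1/P).
\]
The matrix $\Pi E\Pi$ tends to the Laplacian matrix of a directed cycle with weights $1,a,\dots,a,1$. By Hurwitz's theorem, every solution of
\begin{equation}\label{limit}
(1-\lambda)^2(1-\lambda/a)^{n-1}=1
\end{equation}
is a limit of eigenvalues of graphs in (d).

Now let $\re\lambda_0>0$ and $\lambda_0\ne1$, and choose $a>0$ with $|1-\lambda_0/a|=1$. For suitable integers $k_n$ and fixed branches of the logarithm near $\lambda_0$, the functions
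\[
\log(1-\lambda/a)+\frac{2\log(1-\lambda)-2\pi\ii k_n}{n-1}
\]
converge uniformly near $\lambda_0$ to $\log(1-\lambda/a)-\log(1-\lambda_0/a)$. Hence they have zeros tending to $\lambda_0$, and these zeros solve \eqref{limit}.
\end{proof}

\subsection{Discrete-time MAS}

In discrete time, the spread of the local bounds $q_i$ enters the effective size.

\begin{theorem}\label{discrete}
Consider a discrete-time MAS \eqref{agent} with a protocol \eqref{protocol}.
\begin{itemize}
\item Let $R\ge1$ and $\nu=\nu_{N,f}+\frac f2\ln R$. Suppose that $\mathcal S$ contains every $\lambda$ with $|1-\lambda|<1$ and $\tau(\lambda)\le\nu/\pi+4\pi/\nu$. Then the protocol solves Problem~\ref{prob} for all admissible $q_i$ with $\max_i(1+q_i)\le R\min_i(1+q_i)$.
\item Suppose that the protocol tolerates the graphs in Theorem~\ref{converse}(c) for all upper bounds $q_i$ on their in-degrees after the fault. Then it is scale-free and tolerates every graph.
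\end{itemize}
\end{theorem}

\begin{proof}
By Gershgorin's theorem, the nonzero eigenvalues of $\bar L$ lie in the disc $|1-\lambda|<1$. The first statement follows from Lemma~\ref{modal} and Theorem~\ref{upper} with $m_i=1+q_i$, since the first inequality in \eqref{main} remains valid when $R$ is increased.

For the second statement, give the weight $P^k$ to the ring link between node $k$ and its successor, for $k=1,\dots,N$. Let node $1$ stop receiving from node $N$. For $0<a<1$, the choice $1+q_k=P^k/a$ is admissible when $P$ is large. As $P\to\infty$, the matrix $\bar L$ tends to the Laplacian matrix of a directed cycle with all weights equal to $a$. Its eigenvalues are $a(1-e^{2\pi\ii l/N})$. As $a$ and $N$ vary, these numbers are dense in the disc, and Lemma~\ref{modal} completes the proof.
\end{proof}

\begin{remark}
For unit weights and $q_i\le N-1$ we can take $R=N$, so the sufficient slope is still $O(f\ln N)$. We do not claim that the constant in this discrete-time bound is sharp.
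\end{remark}

\section{Numerical examples}

\subsection{A protocol that is not scale-free}

Consider the agents $\dot x_i=u_i$, $y_i=x_i$, with the lag protocol
\[
\dot x_{i,c}=-x_{i,c}+\zeta_i,\qquad u_i=-\tfrac12x_{i,c}-\zeta_i .
\]
The characteristic polynomial is $s^2+(1+\lambda)s+\frac32\lambda$, which is stable for real $\lambda>0$. The value of $\lambda$ for which it has the root $s=\ii w\ne0$ has slope
\[
\frac{3+2w^2}{|w|}\ge\sqrt{24}.
\]
Hence $\mathcal S$ contains the open sector of slope $\sqrt{24}$, but no full ray of larger slope. We have $\cot(\pi/15)<\sqrt{24}<\cot(\pi/16)$. So the protocol tolerates all directed networks with $15$ agents, and fails on a directed cycle with $16$ agents and suitable weights.

By Theorem~\ref{upper}, it solves Problem~\ref{prob} whenever $\nu_{N,f}<20\pi/\sqrt{24}\approx12.8$. With \eqref{nubounds}, we obtain the following guarantees for all topologies and weights.
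\begin{center}
\begin{tabular}{l|ccccc}
affected agents $f$ & $1$ & $2$ & $3$ & $4$ & any\\ \hline
tolerant for all $N$ up to & $2\cdot10^9$ & $13000$ & $280$ & $44$ & $15$
\end{tabular}
\end{center}

\subsection{Double integrators}

Consider $\ddot y_i=u_i$ with the lead protocol $u_i=-\frac{2s+1}{s+1}\zeta_i$. The characteristic polynomial $s^3+s^2+2\lambda s+\lambda$ is stable for all real $\lambda>0$. This protocol therefore tolerates every undirected graph.

For an arbitrary non-collaborative protocol \eqref{protocol}, the characteristic polynomial has the form $s^2d(s)+\lambda e(s)$, and stability requires $e(0)\ne0$. The function $\lambda=-s^2d(s)/e(s)$ then has a zero of order at least two at $s=0$. It maps some $s$ with $\re s>0$ to a point with $\re\lambda>0$, so the protocol is not scale-free. By Theorem~\ref{converse}, every such protocol fails to synchronize some weighted ring with one failed link, although that ring remains strongly connected.

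\section{Conclusion}

When the links of $f$ agents of a weighted undirected network are subject to faults, the Laplacian eigenvalues fill essentially the same sector as those of a directed network with $\frac f2\ln\frac Nf+O(f)$ agents. For a given size and few faults, fault tolerance therefore requires much less than a design for all directed networks. Without a bound on the size, one fault already forces a continuous-time linear protocol to be scale-free.

The faults considered here are permanent, and the sharp lower bound uses unequal weights. The sharp bound for networks with unit weights and bounded degree is left open.

\end{document}
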